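\documentclass[journal,twoside,letterpaper]{ieeeconf}

\usepackage{amssymb,amsmath,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\G}{{\cal G}}
\newcommand{\coh}{\Delta_{\G}}
\newcommand{\dcc}{d_{\rm cc}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\amin}{a_{\min}}
\newcommand{\atot}{a_{\rm tot}}
\newcommand{\acut}{a_{\rm cut}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\osc}{{\rm osc}}
\newcommand{\one}{{\rm span}(\bm{1}_n)}
\newcommand{\gs}{\gamma^\star}
\newcommand{\cs}{c^\star}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\be}{\bm{e}}

\begin{document}

\title{The Semicontraction Threshold of Kuramoto-Sakaguchi Oscillator Networks on Non-Complete Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
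This paper determines on which phase-cohesive sets the Kuramoto-Sakaguchi model is semicontracting.
We consider weighted, connected, undirected graphs with at least three vertices, and a frustration $\varphi\in(0,\pi/2)$.
On every non-complete graph, the model is strongly semicontracting on the $\gamma$-cohesive set, in some seminorm that vanishes exactly on consensus, if and only if $\gamma<\pi/2-\varphi$.
We construct such a seminorm explicitly.
Below this threshold, we determine the optimal rate up to factors that depend on the graph only.
For fixed $\varphi$, it vanishes at the threshold with exponent $\lfloor D/2\rfloor$, where $D$ is the diameter.
Complete graphs have a strictly larger threshold, which we compute exactly for equal weights and bound from below otherwise.
In both exactly solved cases, the same angle is the threshold for \emph{at most uniqueness} of synchronous states in cohesive winding cells, for arbitrary natural frequencies.
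\end{abstract}

\section{Introduction}
Oscillators that react to the phases of their neighbors can settle on a common frequency.
The Kuramoto model~\cite{Kur84} is the standard description of this \emph{synchronization}, and the \emph{Kuramoto-Sakaguchi model}~\cite{Sak88} adds a phase frustration $\varphi$ that accounts for delays or transmission losses.
Such networks can be multistable.
Their synchronous states are conveniently sorted by winding cells~\cite{Jaf22,Del22}, and one would like to know in which parts of a cell trajectories approach each other.

Contraction theory~\cite{Loh98,Bul23} addresses this question.
Because of the rotational symmetry, distances have to be measured with a seminorm, which leads to \emph{semicontraction}~\cite{Jaf22b,DeP23}.
Delabays and Bullo~\cite[Thms.~3 and~4]{DB23} proved that the model is strongly semicontracting in the Euclidean consensus seminorm when all phase differences along edges are at most $\gamma$, provided that
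\begin{align}\label{eq:old}
 \gamma<\bar\gamma=\arctan\left[\frac{\lambda_2}{\dmax\tan\varphi}\right] .
\end{align}
Here $\lambda_2$ is the algebraic connectivity and $\dmax$ the maximal degree.
They deduced that each such cohesive winding cell contains at most one synchronous state.
The angle $\bar\gamma$ is small on large sparse networks.
Kastendiek, Niehues, and Hellmann~\cite{Kas26} recently gave further Euclidean estimates for asymmetric Laplacians, which also degrade with the spectral gap.

It is well known that the Jacobian is a negative directed Laplacian when $\gamma<\pi/2-\varphi$.
This yields local stability of synchronous states~\cite{Erm92,Ojo22} and synchronization results on complete graphs~\cite{Dor12}.
Uniqueness of equilibria in this monotone regime is discussed in Refs.~\cite{Par19,Ojo22}.
Moreau's consensus theorem~\cite{Mor04} and a converse Lyapunov construction would also give \emph{some} contracting seminorm there.
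These results do not identify the seminorm or the best rate, nor do they say whether a given graph tolerates a larger $\gamma$.

In this manuscript, we answer these questions for connected undirected graphs with $n\geq3$ vertices and $\varphi\in(0,\pi/2)$.
Our main result (Theorem~\ref{thm:main}) replaces $\bar\gamma$ by an explicit angle $\gs\geq\bar\gamma$.
This angle cannot be improved by any consensus seminorm if the graph is non-complete, or complete with equal weights.
On \emph{every} non-complete graph, $\gs=\pi/2-\varphi$, and below $\gs$ the optimal rate is
\begin{align*}
 \cos(\gamma-\varphi)\left[\frac{\cos(\gamma+\varphi)}{\cos(\gamma-\varphi)}\right]^{\lfloor D/2\rfloor}
\end{align*}
up to factors that depend on the graph only, $D$ being the diameter.
For $\gamma<\pi/2-\varphi$, we also compute the exact worst-case rate over graphs of given size and minimum cut (Theorem~\ref{thm:path}).
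Leaving the Euclidean setting is unavoidable: on large rings, all quadratic seminorms fail far below $\gs$ (Proposition~\ref{prop:quad}).

We then prove \emph{at most uniqueness} for $\gamma\leq\gs$, and show that in the two exactly solved cases it fails for every larger $\gamma$ and suitable natural frequencies (Theorem~\ref{thm:amu}).

Several of our tools are borrowed.
Contraction in a concave function of the distance comes from coupling methods for diffusions~\cite{Ebe16}.
Weighted sums of sorted components were used for consensus by Hendrickx and Tsitsiklis~\cite{Hen13}.
The estimate on complete graphs is of Dobrushin type~\cite{DeP23}, and Appendix~\ref{app:uniform} ends with the extremal norm construction of Rota and Strang~\cite{Rot60}.
The mechanism behind our upper bound, slow exchange between two competing pacemakers, was quantified on chains by Maiale~\cite{Mai26}.

Sections~\ref{sec:model} and~\ref{sec:semi} recall the model and the notions of semicontraction that we need.
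The semicontractivity results are in Sec.~\ref{sec:main}, and \emph{at most uniqueness} is treated in Sec.~\ref{sec:amu}.

\section{The Kuramoto-Sakaguchi model on weighted graphs}\label{sec:model}
Throughout, $\G$ is a connected undirected graph on $n\geq3$ vertices, with weights $a_{ij}=a_{ji}>0$ on edges and $a_{ij}=0$ otherwise.
We write $\amin$ for the smallest edge weight, $\atot$ for the sum of the edge weights, and $\dmax$ for the largest weighted degree.
Note that $\dmax\geq2\amin$.
The Laplacian $L_\G$ has second smallest eigenvalue $\lambda_2$.
The distance $\dist(i,k)$ is the number of edges of a shortest path, $D$ is the corresponding diameter, and
\begin{align*}
 r=\lfloor D/2\rfloor .
\end{align*}
The graph is \emph{complete} if $D=1$.
The vectors $\be_i$ form the canonical basis of $\mathbb{R}^n$, and we call the elements of $\one$ \emph{constant}.

\subsection{\bf The model}
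For a frustration $\varphi\in(0,\pi/2)$ and natural frequencies $\bm\omega\in\mathbb{R}^n$, the dynamics on $\mathbb{R}^n$ are
\begin{align}\label{eq:ks}
 \dot x_i=f_i(\bx)=\omega_i-\sum_{j}a_{ij}\left[\sin(x_i-x_j-\varphi)+\sin\varphi\right] .
\end{align}
A state $\bx$ is \emph{synchronous} if $f(\bx)$ is constant.
Two states are \emph{equivalent} if they differ by an element of $\one+2\pi\mathbb{Z}^n$.
Equivalent states have the same image under $f$.
The Jacobian $J=J(\bx)$ of $f$ does not depend on $\bm\omega$, and it is given by
\begin{align}\label{eq:jac}
 J_{ij}=a_{ij}\cos(x_i-x_j-\varphi)\quad(i\neq j),\qquad J\bm1_n=0 .
\end{align}

\subsection{\bf Winding cells and cohesive sets}
We follow Refs.~\cite{Jaf22,DB23}.
Let $\dcc(x_i,x_j)$ be the representative of $x_i-x_j$ modulo $2\pi$ in $[-\pi,\pi)$.

{\bf Cohesive sets.}
For $\gamma\in[0,\pi]$, the set $\coh(\gamma)$ consists of the states with $|\dcc(x_i,x_j)|\leq\gamma$ on every edge.
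It grows with $\gamma$.

{\bf Winding cells.}
Fix a cycle basis of $\G$.
Summing $\dcc/2\pi$ along each basis cycle gives the integer \emph{winding vector} of $\bx$.
The \emph{cohesive winding cell} $\Gamma(\bm u,\gamma)$ is the set of states in $\coh(\gamma)$ with winding vector $\bm u$.
If $\G$ is a tree, the only cell is $\Gamma(\bm0,\gamma)=\coh(\gamma)$.

{\bf Bounds on the Jacobian.}
We use the abbreviations
\begin{align*}
 C&=\cos\gamma\cos\varphi, & \alpha&=C-S=\cos(\gamma+\varphi),\\
 S&=\sin\gamma\sin\varphi, & \beta&=C+S=\cos(\gamma-\varphi).
\end{align*}
For $\gamma\leq\pi/2$, $\bx\in\coh(\gamma)$, and $i\neq j$, Eq.~\eqref{eq:jac} gives
\begin{align}\label{eq:bounds}
 \alpha a_{ij}\leq J_{ij}\leq a_{ij},\qquad J_{ij}+J_{ji}\geq2Ca_{ij} .
\end{align}
If $\gamma<\pi/2-\varphi$, then $0<\alpha\leq\beta$.

\section{Semicontraction in consensus seminorms}\label{sec:semi}
A \emph{consensus seminorm} is a seminorm on $\mathbb{R}^n$ with kernel $\one$, that is, a norm on the quotient $\mathbb{R}^n/\one$.
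Examples are $\osc(\bv)=\max_iv_i-\min_iv_i$, and the Euclidean distance to $\one$ used in Ref.~\cite{DB23}.
A matrix $A$ with $A\bm1_n=0$ acts on the quotient, and its \emph{logarithmic seminorm} is
\begin{align*}
 \mu(A)=\lim_{h\to0^+}\frac{\|I_n+hA\|-1}{h},
\end{align*}
where $\|\cdot\|$ is the induced operator norm~\cite{Jaf22b,Bul23}.
We need three elementary facts.
\begin{itemize}
 \item[(F1)] If $\|e^{tA}\|\leq e^{-ct}$ for all $t\geq0$, then $\mu(A)\leq-c$.
 \item[(F2)] If $A\bv+\lambda\bv$ is constant for some real $\lambda$ and some nonconstant $\bv$, then $\mu(A)\geq-\lambda$ in every consensus seminorm.
 \item[(F3)] Let $\|\bv\|=\max_{\bw\in W}\bw^\top\bv$ with $W$ finite. If $\bw^\top A\bv\leq-c\|\bv\|$ for all $\bv$ and all $\bw\in W$ attaining the maximum, then $\mu(A)\leq-c$.
\end{itemize}
Fact (F1) follows from $e^{hA}=I_n+hA+O(h^2)$, and (F2) from evaluating $I_n+hA$ on $\bv$.
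Under the hypothesis of (F3), the right derivative of $\|e^{tA}\bv\|$ is at most $-c\|e^{tA}\bv\|$, so (F1) applies.

The model is \emph{strongly infinitesimally semicontracting} on $\coh(\gamma)$, with rate $c>0$, if $\mu(J(\bx))\leq-c$ on this set.
We define the \emph{optimal rate}
\begin{align}
 \cs(\gamma)=\sup_{\|\cdot\|}\ \inf_{\bx\in\coh(\gamma)}\left[-\mu(J(\bx))\right],
\end{align}
where the supremum runs over all consensus seminorms.
Semicontraction holds in some consensus seminorm if and only if $\cs(\gamma)>0$.

\section{Infinitesimal semicontraction up to the threshold}\label{sec:main}
We first give three lower bounds and one upper bound on the rate.
The first lemma provides the explicit seminorm.
For $\gamma<\pi/2-\varphi$, let
\begin{align*}
 \epsilon=\frac{\alpha\,\amin}{4\dmax},\quad \delta_1=1,\quad \delta_2=\frac{C\,\amin}{2\dmax},\quad \delta_{\ell+2}=\epsilon\,\delta_\ell ,
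\end{align*}
and set $\rho_0=0$ and $\rho_\ell=\delta_1+\dots+\delta_\ell$.
We have $\epsilon\leq\delta_2\leq1/4$ and $\epsilon\leq1/8$.
Hence the $\delta_\ell$ are positive and nonincreasing, and $1\leq\rho_\ell\leq2$ for $\ell\geq1$.
The \emph{distance seminorm} is
\begin{align}\label{eq:rho}
 \|\bv\|_\rho=\max_{i\neq k}\frac{v_i-v_k}{\rho_{\dist(i,k)}} .
\end{align}
It lies between $\osc(\bv)/2$ and $\osc(\bv)$.

\begin{lemma}[Log-seminorm in the distance seminorm]\label{lem:dist}
For $\gamma<\pi/2-\varphi$ and $\bx\in\coh(\gamma)$,
\begin{align}\label{eq:explicit}
 \mu_\rho(J(\bx))\leq-\frac{C\,\amin}{2}\left(\frac{\alpha\,\amin}{4\dmax}\right)^{r} .
\end{align}
\end{lemma}

\begin{proof}
We apply (F3).
Let $\|\bv\|_\rho=1$ and $v_i-v_k=\rho_\ell$, with $\ell=\dist(i,k)\geq1$.
A neighbor $j$ of $i$ satisfies $v_j-v_k\leq\rho_{\ell+1}$, hence $v_j-v_i\leq\delta_{\ell+1}$.
Likewise, $v_k-v_j\leq\delta_{\ell+1}$ for every neighbor $j$ of $k$.
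Consider
\begin{align}\label{eq:X}
 X&=(J\bv)_i-(J\bv)_k\notag\\
 &=\sum_{j\neq i}J_{ij}(v_j-v_i)+\sum_{j\neq k}J_{kj}(v_k-v_j).
\end{align}
By Eq.~\eqref{eq:bounds}, the coefficients are nonnegative and add up to at most $2\dmax$.

If $\ell=1$, the two terms of the edge $\{i,k\}$ contribute $-(J_{ik}+J_{ki})\leq-2C\amin=-4\dmax\delta_2$.

If $\ell\geq2$, let $i'$ and $k'$ be the neighbors of $i$ and $k$ on a shortest path between them, so that $\dist(i',k')=\ell-2$.
Split off the amount $\alpha\amin$ from each of $J_{ii'}$ and $J_{kk'}$.
These two parts contribute
\begin{align*}
 \alpha\amin(v_{i'}-v_{k'}-\rho_\ell)&\leq\alpha\amin(\rho_{\ell-2}-\rho_\ell)\\
 &\leq-\alpha\amin\delta_{\ell-1}=-4\dmax\delta_{\ell+1}.
\end{align*}

In both cases the remaining coefficients are nonnegative, and their terms contribute at most $2\dmax\delta_{\ell+1}$.
Therefore $X/\rho_\ell\leq-\dmax\delta_{D+1}$.
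We conclude with $\delta_{D+1}\geq\delta_2\epsilon^r$.
\end{proof}

The next bound has a smaller constant, but the correct dependence on both angles.
It is proved in Appendix~\ref{app:uniform}.

\begin{lemma}[Lower bound uniform in the angles]\label{lem:uniform}
For $\gamma<\pi/2-\varphi$, we have $\cs(\gamma)\geq k_\G\,\beta(\alpha/\beta)^r$, where
\begin{align}\label{eq:kG}
 k_\G=\frac{2\dmax}{(r+1)!}\left(\frac{\amin}{2^{n+2}\dmax}\right)^{r+1} .
\end{align}
\end{lemma}

On complete graphs, some negative off-diagonal entries can be tolerated.

\begin{lemma}[Log-seminorm on complete graphs]\label{lem:complete}
Let $\G$ be complete, $\gamma\leq\pi/2$, and $\bx\in\coh(\gamma)$.
Then $\mu_{\osc}(J(\bx))\leq-\min_{i\neq k}c_{ik}$, where
\begin{align}\label{eq:cik}
 c_{ik}=2Ca_{ik}+\sum_{j\neq i,k}\min\{\alpha a_{ij},\alpha a_{kj}\} .
\end{align}
\end{lemma}

\begin{proof}
After shifting and scaling, let $\bv\in[0,1]^n$ with $v_i=1$ and $v_k=0$.
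The quantity $X$ of Eq.~\eqref{eq:X} satisfies
\begin{align}\label{eq:dob}
 -X=J_{ik}+J_{ki}+\sum_{j\neq i,k}\left[J_{ij}(1-v_j)+J_{kj}v_j\right].
\end{align}
This is at least $c_{ik}$ by Eq.~\eqref{eq:bounds}, and (F3) applies.
\end{proof}

The upper bound comes from a state with two distant vertices that barely feel each other.

\begin{lemma}[A slow cohesive state]\label{lem:slow}
If $\G$ is not complete and $\gamma<\pi/2-\varphi$, then $\cs(\gamma)\leq\atot\,\beta(\alpha/\beta)^r$.
\end{lemma}

\begin{proof}
Here $r\geq1$.
Take $p,q$ with $\dist(p,q)=D$, and set
\begin{align*}
 h_i=\min\{\dist(i,p),\dist(i,q),r\},\qquad x_i=\gamma h_i .
\end{align*}
Then $\bx\in\coh(\gamma)$.
On an edge, $J_{ij}/a_{ij}$ equals $\alpha$, $\cos\varphi$, or $\beta$ when $h_j-h_i$ equals $1$, $0$, or $-1$ respectively.
With $b_i=(\alpha/\beta)^{h_i}$, we thus have $b_iJ_{ij}=b_jJ_{ji}$.
So $-J$ is self-adjoint for the inner product with weights $b_i$, and its quadratic form is the sum over edges
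\begin{align*}
 {\cal E}(\bv)=\sum_{\{i,j\}}b_iJ_{ij}(v_i-v_j)^2 .
\end{align*}
In particular, $-J$ is positive semidefinite with kernel $\one$.

Let $B_p$ and $B_q$ be the balls of radius $r-1$ around $p$ and $q$.
Since $D\geq2r$, they are disjoint and no edge joins them.
Every edge leaving one of them goes from height $r-1$ to height $r$.
If $\bv$ equals $s$ on $B_p$, $s'$ on $B_q$, and $0$ elsewhere, then
\begin{align*}
 {\cal E}(\bv)\leq\atot\,\alpha(\alpha/\beta)^{r-1}(s^2+s'^2),
\end{align*}
while $\sum_ib_iv_i^2\geq s^2+s'^2$ because $b_p=b_q=1$.
By the Courant-Fischer theorem, the second smallest eigenvalue of $-J$ is at most $\atot\beta(\alpha/\beta)^r$.
Fact (F2) concludes the proof.
\end{proof}

We can now state the main theorem.
Define
\begin{align}\label{eq:gs}
 \eta&=\min_{i\neq k}\frac{2a_{ik}}{\sum_{j\neq i,k}\max\{a_{ij},a_{kj}\}}, &
 \tan\gs&=\frac{1+\eta}{\tan\varphi},
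\end{align}
with $\gs\in(0,\pi/2)$.
The denominators are positive because $\G$ is connected and $n\geq3$.
If $\G$ is not complete, then $\eta=0$ and $\gs=\pi/2-\varphi$.
If $\G$ is complete, then $\gs>\pi/2-\varphi$, and equal weights give $\eta=2/(n-2)$.

\begin{theorem}[Semicontraction threshold and optimal rate]\label{thm:main}
Consider the model~\eqref{eq:ks} on a weighted, connected, undirected graph with $n\geq3$ vertices, and let $\varphi\in(0,\pi/2)$.
\begin{itemize}
 \item[(i)] For every $\gamma<\gs$, the model is strongly infinitesimally semicontracting on $\coh(\gamma)$. If $\G$ is not complete, this holds in the seminorm~\eqref{eq:rho} with the rate in Eq.~\eqref{eq:explicit}. If $\G$ is complete, it holds in the seminorm $\osc$ with rate $\min_{i\neq k}c_{ik}$.
 \item[(ii)] Suppose that $\G$ is not complete, or is complete with equal weights. For $\gamma\geq\gs$, the model is not strongly infinitesimally semicontracting on $\coh(\gamma)$ in any consensus seminorm.
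 \item[(iii)] If $\G$ is not complete and $\gamma<\gs$, then
 \begin{align}\label{eq:order}
  k_\G\leq\frac{\cs(\gamma)}{\beta\,(\alpha/\beta)^{\lfloor D/2\rfloor}}\leq\atot ,
 \end{align}
 where $k_\G>0$ is given by Eq.~\eqref{eq:kG} and depends on neither $\gamma$ nor $\varphi$.
 \item[(iv)] If $\G$ is complete with all weights equal to $a$, and $\gamma\leq\pi/2$, then
 \begin{align}\label{eq:Kn}
  \cs(\gamma)=a\left[n\cos\gamma\cos\varphi-(n-2)\sin\gamma\sin\varphi\right].
 \end{align}
\end{itemize}
\end{theorem}

\begin{proof}
(i) The non-complete case is Lemma~\ref{lem:dist}.
Let $\G$ be complete.
If $\alpha\geq0$, then $c_{ik}\geq2Ca_{ik}>0$.
If $\alpha<0$, then $\alpha=-C(\tan\gamma\tan\varphi-1)$ gives
\begin{align}\label{eq:cikpos}
 \frac{c_{ik}}{C}=2a_{ik}-(\tan\gamma\tan\varphi-1)\sum_{j\neq i,k}\max\{a_{ij},a_{kj}\},
\end{align}
which is positive for $\gamma<\gs$.
Lemma~\ref{lem:complete} applies.

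(iii) Combine Lemmas~\ref{lem:uniform} and~\ref{lem:slow}.

(iv) Lemma~\ref{lem:complete} gives $\cs\geq a[(n-1)\alpha+\beta]$, which is the right-hand side of Eq.~\eqref{eq:Kn}.
At the cohesive state $\bx=\gamma(\bm1_n-\be_1)$,
\begin{align}\label{eq:Je1}
 J\be_1=-a[(n-1)\alpha+\beta]\,\be_1+a\beta\,\bm1_n ,
\end{align}
and (F2) gives the reverse inequality.

(ii) It suffices to treat $\gamma=\gs$.
For equal weights on a complete graph, Eq.~\eqref{eq:Kn} gives $\cs(\gs)=0$.
Otherwise, take two non-adjacent vertices $p\neq q$ and the state
\begin{align}\label{eq:xc}
 x^\circ_p=x^\circ_q=0,\qquad x^\circ_i=\pi/2-\varphi\quad(i\neq p,q).
\end{align}
It belongs to $\coh(\gs)$, and rows $p$ and $q$ of $J(\bx^\circ)$ vanish by Eq.~\eqref{eq:jac}.
The kernel of $J(\bx^\circ)$ then contains a nonconstant vector, and (F2) gives $\mu(J(\bx^\circ))\geq0$.
\end{proof}

Theorem~\ref{thm:main} covers the whole range of Eq.~\eqref{eq:old}.
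Indeed, let $(i,k)$ attain the minimum in Eq.~\eqref{eq:gs}.
Testing $L_\G$ on $\be_i-\be_k$ gives $\lambda_2\leq\dmax+a_{ik}$, and the denominator in $\eta$ is at most $2\dmax-2a_{ik}$.
Hence $\lambda_2/\dmax\leq1+\eta$, that is, $\bar\gamma\leq\gs$.
Equality requires a non-complete graph with $\lambda_2=\dmax$.
On the unit-weight ring with $n=100$ and $\varphi=0.1$, one finds $\bar\gamma\approx0.02$ and $\gs\approx1.47$.

On non-complete graphs, the topology thus has no influence on the threshold, and it enters only through the rate.
For fixed $\G$ and $\varphi$, Eq.~\eqref{eq:order} shows that $\cs(\gamma)$ is of order $(\gs-\gamma)^{\lfloor D/2\rfloor}$ near $\gs$.
The explicit seminorm~\eqref{eq:rho} achieves this exponent.
The slow states used above become equilibria for a suitable $\bm\omega$, so the upper bounds reflect actual relaxation rates of the model.

The constants in Eq.~\eqref{eq:order} are far apart on large graphs.
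A second lower bound has no such loss in the worst case.
Let $\acut$ be the minimum total weight of a cut of $\G$, and let $m=\lfloor n/2\rfloor$.
Set $\alpha_j=\alpha$ for $j\leq m$, except that $\alpha_m=\alpha+\beta$ when $n$ is even.
For $\gamma<\pi/2-\varphi$, let $1/\nu_n$ be the spectral radius of the positive $m\times m$ matrix
\begin{align}\label{eq:M}
 M_{kj}=\frac{1}{\alpha_j}\sum_{i=1}^{\min\{k,j\}}(\beta/\alpha)^{j-i} .
\end{align}

\begin{theorem}[The path is the slowest network]\label{thm:path}
For $\gamma<\pi/2-\varphi$, every connected graph on $n\geq3$ vertices satisfies $\cs(\gamma)\geq\acut\,\nu_n$.
Equality holds for the path with equal weights.
\end{theorem}

The proof, given in Appendix~\ref{app:path}, uses another explicit seminorm.
At $\gamma=0$ we have $\cs=\lambda_2\cos\varphi$, and the theorem reduces to Fiedler's inequality $\lambda_2\geq2\acut(1-\cos(\pi/n))$~\cite{Fie73}.

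Finally, we examine how far quadratic seminorms can go.
The following is proved in Appendix~\ref{app:quad}.

\begin{proposition}[Quadratic seminorms]\label{prop:quad}
Let $\gamma<\pi/2$.
\begin{itemize}
 \item[(i)] If $c=C\lambda_2-S\sqrt{\lambda_2(2\dmax-\lambda_2)}$ is positive, then the model is semicontracting on $\coh(\gamma)$ with rate $c$ in the Euclidean consensus seminorm.
 \item[(ii)] Let $\G$ be the unit-weight ring, with $n$ divisible by $4$. If the model is strongly infinitesimally semicontracting on $\coh(\gamma)$ in a consensus seminorm $(\bv^\top P\bv)^{1/2}$, then $\tan\gamma\tan\varphi<\pi^2/(2n)$.
\end{itemize}
\end{proposition}

The rate in (i) is never below the rate $C\lambda_2-S\dmax$ that follows from Ref.~\cite[Lems.~1 and~2]{DB23}.
Its proof refines a Cauchy-Schwarz estimate of Ref.~\cite{Kas26}.
On rings, (i) applies when $\tan\gamma\tan\varphi<\tan(\pi/n)$, which matches (ii) within a factor $\pi/2$.
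Theorem~\ref{thm:main} applies when $\tan\gamma\tan\varphi<1$.

\section{At most uniqueness of synchronous states}\label{sec:amu}
Semicontraction is in general only sufficient for uniqueness.
In the two exactly solved cases, both properties turn out to have the same threshold.
For non-complete graphs, part (i) below is a maximum principle, in the spirit of the monotonicity arguments of Refs.~\cite{Par19,Del22}.
The main point is the converse (ii).

\begin{theorem}\label{thm:amu}
Make the assumptions of Theorem~\ref{thm:main}.
\begin{itemize}
 \item[(i)] If $\gamma\leq\gs$, then for all $\bm\omega$ and $\bm u$, the cell $\Gamma(\bm u,\gamma)$ contains at most one synchronous state up to equivalence.
 \item[(ii)] Suppose that $\G$ is not complete, or is complete with equal weights. For every $\gamma>\gs$, there is an $\bm\omega$ such that $\Gamma(\bm0,\gamma)$ contains two inequivalent synchronous states.
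\end{itemize}
\end{theorem}

\begin{proof}
(i) We may take $\gamma=\gs$.
Let $\bx,\by\in\Gamma(\bm u,\gamma)$ be synchronous.
The edge function $\dcc(y_i,y_j)-\dcc(x_i,x_j)$ sums to zero along every basis cycle, so it equals $v_i-v_j$ for some $\bv\in\mathbb{R}^n$.
Then $\by$ is equivalent to $\bx+\bv$.
Along the segment $\bx+s\bv$, $s\in[0,1]$, the phase difference on each edge moves affinely within $[-\gamma,\gamma]$.
If $v_i\neq v_j$, it lies in $(-\gamma,\gamma)$ for $0<s<1$.
The matrix $\bar J=\int_0^1J(\bx+s\bv)\,ds$ therefore satisfies Eq.~\eqref{eq:bounds}, and both lower bounds are strict on edges with $v_i\neq v_j$.
Moreover, $\bar J\bv=f(\by)-f(\bx)$ is constant.

Suppose that $\bv$ is not constant.
By connectedness, there are a maximizer $i$ of $\bv$ with a strictly smaller neighbor and a minimizer $k$ with a strictly larger neighbor.
If $\G$ is not complete, then $\alpha=0$, and we get $(\bar J\bv)_i<0<(\bar J\bv)_k$.
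If $\G$ is complete, then Eq.~\eqref{eq:dob} applied to $\bar J$ gives $(\bar J\bv)_k-(\bar J\bv)_i>c_{ik}\osc(\bv)$, and $c_{ik}\geq0$ by Eq.~\eqref{eq:cikpos}.
In both cases $\bar J\bv$ is not constant, a contradiction.
Hence $\bv$ is constant, and $\bx$ and $\by$ are equivalent.

(ii) For all $\bx$ and $\bv$, Eq.~\eqref{eq:ks} yields
\begin{align}\label{eq:secant}
 f_i(\bx+\bv)-f_i(\bx-\bv)=2\sum_{j\neq i}J_{ij}(\bx)\sin(v_j-v_i).
\end{align}
We look for arbitrarily small nonconstant $\bv$ that make the right-hand side independent of $i$.

If $\G$ is complete with equal weights, take $\bx=\gs(\bm1_n-\be_1)$ and $\bv=s\be_1$.
The right-hand side is then $2\sin(s)(J\be_1)_i=2a\beta\sin(s)$, by Eq.~\eqref{eq:Je1} at the angle $\gs$.

If $\G$ is not complete, take $\bx=\bx^\circ$ from Eq.~\eqref{eq:xc}, and put $v_p=s$ and $v_q=0$.
The right-hand side vanishes identically for $i=p,q$.
Let $U$ be the set of the other vertices.
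The principal submatrix of $-J(\bx^\circ)$ on $U$ is $\cos\varphi$ times the Laplacian of the induced subgraph, plus the diagonal matrix with entries $(a_{ip}+a_{iq})\sin2\varphi$.
It is positive definite, because every component of that subgraph is adjacent to $p$ or $q$.
By the implicit function theorem, for small $s$ there are $v_i=O(s)$, $i\in U$, for which the right-hand side vanishes on $U$ as well.

In both cases, fix a small $s>0$ and choose $\bm\omega$ such that $f(\bx-\bv)=0$.
Then $\bx-\bv$ and $\bx+\bv$ are synchronous.
Their real differences along edges are smaller than $\gamma$ in modulus, so they lie in $\Gamma(\bm0,\gamma)$.
They are inequivalent because $2\bv$ is small and nonconstant.
\end{proof}

\section{Conclusion}
On a non-complete connected graph, the Kuramoto-Sakaguchi model is semicontracting on the $\gamma$-cohesive set exactly when $\gamma+\varphi<\pi/2$.
The algebraic connectivity in Eq.~\eqref{eq:old} comes from the choice of a Euclidean seminorm.
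The graph does govern the rate, whose decay at the threshold is fixed by the diameter.

Some questions remain open.
For complete graphs with unequal weights, we only proved that the threshold is at least $\gs$.
The constants in Eq.~\eqref{eq:order} are not optimized.
Also, cohesive sets need not be forward invariant, so our results do not assert that a synchronous state exists in a given cell.

\appendix

\subsection{Proof of the uniform lower bound (Lemma~\ref{lem:uniform})}\label{app:uniform}
When $\varphi$ is small and $\gamma$ is close to $\pi/2$, the entries of $J$ can be much larger than $\beta$.
The excess is symmetric, and the next lemma shows that symmetric coupling of any strength costs only a constant factor.

\begin{lemma}\label{lem:diag}
Let $Q(t)$ be a piecewise constant symmetric $n\times n$ matrix with nonnegative off-diagonal entries and zero row sums.
Its transition matrix satisfies $\Psi_{ii}(t,s)\geq2^{1-n}$ for all $i$ and $t\geq s$.
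\end{lemma}

\begin{proof}
Let $\by(t)=\Psi(t,s)\be_i\geq0$, and write $y(U)=\sum_{j\in U}y_j$.
Define $V(t)=\min_{U\ni i}2^{-|U|}y(U)$.
Let $U$ be a minimizer and $k\notin U$.
Comparing $U$ with $U\cup\{k\}$ gives $y_k\geq y(U)$, so $y_k\geq y_j$ for all $j\in U$.
By symmetry of $Q$, the right derivative of $y(U)$ is
\begin{align*}
 \sum_{j\in U,\,k\notin U}Q_{jk}(y_k-y_j)\geq0 .
\end{align*}
The continuous function $V$ thus has a nonnegative right derivative, and $y_i(t)/2\geq V(t)\geq V(s)=2^{-n}$.
\end{proof}

{\bf Splitting the Jacobian.}
For $\bx\in\coh(\gamma)$ and $i\neq j$, put
\begin{align*}
 Q_{ij}&=a_{ij}\left[\cos(x_i-x_j)-\cos\gamma\right]\cos\varphi,\\
 N_{ij}&=a_{ij}\left[C+\sin(x_i-x_j)\sin\varphi\right].
\end{align*}
Choose the diagonals so that the rows of $Q$ sum to $0$ and those of $N$ to $2\beta\dmax$.
Then $J=Q+N-2\beta\dmax I_n$, the matrix $Q$ is as in Lemma~\ref{lem:diag}, and
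\begin{align*}
 &\alpha a_{ij}\leq N_{ij}\leq\beta a_{ij},\qquad N_{ii}\geq\beta\dmax,\\
 &N_{ij}+N_{ji}=2Ca_{ij}\geq\beta a_{ij}.
\end{align*}

Call \emph{signal} a piecewise constant function $J(t)$ with values in $\{J(\bx):\bx\in\coh(\gamma)\}$.
The transition matrices of a signal are row-stochastic.
They preserve nonnegativity and do not increase $\osc$.
Let $T=1/(2\beta\dmax)$, and let $\by$ be a nonnegative solution of $\dot{\by}=J(t)\by$.
For $t\leq T$, variation of constants gives, componentwise,
\begin{align*}
 \by(t)\geq\int_0^te^{-(t-s)/T}\Psi(t,s)N(s)\by(s)\,ds .
\end{align*}
With Lemma~\ref{lem:diag} and $e<4$, we obtain
\begin{align}\label{eq:duh}
 y_i(t)\geq2^{-n-1}\int_0^t\left(N(s)\by(s)\right)_i\,ds .
\end{align}

{\bf Contraction over time $T$.}
Let $\bv(t)$ be a solution with $\bv(0)\in[0,1]^n$.
Both $\bv$ and $\bar{\bv}=\bm1_n-\bv$ are nonnegative solutions.
For $0\leq\ell\leq D$, define
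\begin{align*}
 Y_\ell(t)=\min\{\bar v_i(t)+v_k(t):\dist(i,k)=\ell\},
\end{align*}
so that $Y_0=1$.
If $i$ and $k$ are adjacent, then $N_{ii}\geq N_{ki}$ and $N_{kk}\geq N_{ik}$, whence
\begin{align*}
 (N\bar{\bv})_i+(N\bv)_k&\geq N_{ik}(\bar v_k+v_k)+N_{ki}(\bar v_i+v_i)\\
 &\geq\beta\amin .
\end{align*}
If $\dist(i,k)=\ell\geq2$, take $i',k'$ as in the proof of Lemma~\ref{lem:dist}.
Then
\begin{align*}
 (N\bar{\bv})_i+(N\bv)_k\geq\alpha\amin(\bar v_{i'}+v_{k'})\geq\alpha\amin Y_{\ell-2}.
\end{align*}
Let $\xi=\amin/(2^{n+2}\dmax)<1$.
For $t\leq T$, Eq.~\eqref{eq:duh} now gives
\begin{align*}
 Y_1(t)\geq\frac{\xi t}{T},\qquad Y_\ell(t)\geq\frac{\xi\alpha}{\beta T}\int_0^tY_{\ell-2}(s)\,ds .
\end{align*}
By induction, $Y_{2j}(T)\geq(\xi\alpha/\beta)^j/j!$ and $Y_{2j+1}(T)\geq\xi(\xi\alpha/\beta)^j/(j+1)!$.
Since $D\leq2r+1$, every $Y_\ell(T)$ is at least
\begin{align*}
 \theta=\xi^{r+1}(\alpha/\beta)^r/(r+1)! \, .
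\end{align*}
As $\bar v_i+v_k=1-(v_i-v_k)$, this says that $\osc(\bv(T))\leq1-\theta$.
After shifting and scaling, every signal contracts $\osc$ by the factor $1-\theta$ over each interval of length $T$.

{\bf The seminorm.}
Let $c=\theta/T=k_\G\beta(\alpha/\beta)^r$.
The transition matrix $\Phi$ of any signal satisfies $\osc(\Phi(t,0)\bv)\leq e^{\theta-ct}\osc(\bv)$.
Define
\begin{align*}
 \|\bv\|=\sup\,e^{ct}\osc(\Phi(t,0)\bv),
\end{align*}
where the supremum is over all signals and all $t\geq0$.
This is a consensus seminorm, lying between $\osc(\bv)$ and $e^\theta\osc(\bv)$.
Concatenating signals shows that $\|e^{tJ(\bx)}\bv\|\leq e^{-ct}\|\bv\|$ for all $\bx\in\coh(\gamma)$.
Fact (F1) concludes the proof.

\subsection{Proof of the worst-case rate (Theorem~\ref{thm:path})}\label{app:path}
For all $\bv,\bw\in\mathbb{R}^n$, Eq.~\eqref{eq:jac} gives
\begin{align}\label{eq:bil}
 \bw^\top J\bv&=-\sum_{\{i,j\}}a_{ij}(v_i-v_j)g_{ij},\\
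 g_{ij}&=(w_i-w_j)\cos(x_i-x_j)\cos\varphi\notag\\
 &\quad+(w_i+w_j)\sin(x_i-x_j)\sin\varphi .\notag
\end{align}
If $w_i\geq w_j$ and $\bx\in\coh(\gamma)$, then $g_{ij}\geq\psi(w_i,w_j)$ on each edge, where
\begin{align*}
 \psi(s,s')&=C(s-s')-S|s+s'|\\
 &=\min\{\alpha s-\beta s',\ \beta s-\alpha s'\}.
\end{align*}
The function $\psi$ increases in $s$, decreases in $s'$, and satisfies $\psi(s,s')=\psi(-s',-s)$.

{\bf The seminorm.}
Let $\bm z>0$ be the Perron eigenvector of the matrix $M$ in Eq.~\eqref{eq:M}.
For $i\leq m$, define
\begin{align*}
 w_i=\nu_n\sum_{j=i}^m(\beta/\alpha)^{j-i}\frac{z_j}{\alpha_j}>0 ,
\end{align*}
and extend $\bw$ to $\mathbb{R}^n$ by $w_{n+1-i}=-w_i$.
For $k\leq m$, we have
\begin{align*}
 w_1+\dots+w_k=\nu_n(M\bm z)_k=z_k,\quad \alpha w_k-\beta w_{k+1}=\nu_nz_k .
\end{align*}
At $k=m$, the second identity uses $w_{m+1}=0$ for odd $n$ and $w_{m+1}=-w_m$ for even $n$.
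It follows that $\bw$ is strictly decreasing.
Put $z_k=w_1+\dots+w_k$ for all $k<n$, so that $z_k=z_{n-k}>0$.
Since $w_k+w_{k+1}\geq0$ for $k\leq m$, the symmetry of $\psi$ gives
\begin{align}\label{eq:psi}
 \psi(w_k,w_{k+1})=\nu_nz_k,\qquad1\leq k<n .
\end{align}
Define, with a maximum over permutations $\sigma$,
\begin{align*}
 \|\bv\|=\max_\sigma\sum_{k}w_kv_{\sigma(k)}=\sum_{k<n}z_k\left(v_{[k]}-v_{[k+1]}\right),
\end{align*}
where $v_{[1]}\geq\dots\geq v_{[n]}$ are the sorted components.
This is a consensus seminorm, and the maximizers are exactly the sorting permutations.

{\bf Lower bound.}
Given $\bv$ and a maximizer, relabel the vertices so that it is the identity.
For an edge $\{i,j\}$ with $i\leq k<j$, monotonicity of $\psi$ and Eq.~\eqref{eq:psi} give $g_{ij}\geq\nu_nz_k$.
Inserting $v_i-v_j=\sum_{k=i}^{j-1}(v_k-v_{k+1})$ into Eq.~\eqref{eq:bil}, we get
\begin{align*}
 \bw^\top J\bv&\leq-\nu_n\sum_{k<n}z_k(v_k-v_{k+1})\sum_{i\leq k<j}a_{ij}\\
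 &\leq-\acut\,\nu_n\|\bv\| .
\end{align*}
Fact (F3) yields $\cs(\gamma)\geq\acut\nu_n$.

{\bf Equality.}
On the path $1,\dots,n$ with all weights $\acut$, let $x_{k+1}-x_k$ equal $\gamma$ for $k\leq m$ and $-\gamma$ for $k>m$.
Then $g_{k,k+1}=\psi(w_k,w_{k+1})$ for all $k$.
Equations~\eqref{eq:bil} and~\eqref{eq:psi} give $\bw^\top J=-\acut\nu_n\bw^\top$.
Thus $-\acut\nu_n$ is a nonzero real eigenvalue of $J$.
A corresponding right eigenvector is nonconstant, and (F2) concludes the proof.

\subsection{Quadratic seminorms (Proposition~\ref{prop:quad})}\label{app:quad}
(i) The Euclidean logarithmic seminorm of $J$ is the maximum of $\bv^\top J\bv$ over unit vectors $\bv\perp\bm1_n$.
For such a vector, let $E=\bv^\top L_\G\bv\geq\lambda_2$.
Then $\sum_{\{i,j\}}a_{ij}(v_i+v_j)^2\leq2\dmax-E$.
Equation~\eqref{eq:bil} with $\bw=\bv$ and the Cauchy-Schwarz inequality give
\begin{align*}
 \bv^\top J\bv\leq-E\left[C-S\sqrt{2\dmax/E-1}\right].
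\end{align*}
The bracket is nondecreasing in $E$, and it equals $c/\lambda_2>0$ at $E=\lambda_2$.
Hence $\bv^\top J\bv\leq-c$.

(ii) By assumption, $\bv^\top PJ(\bx)\bv<0$ for all nonconstant $\bv$ and all $\bx\in\coh(\gamma)$, where $P$ is symmetric and positive semidefinite with kernel $\one$.
The family of Jacobians is invariant under rotations of the ring.
Averaging over these rotations, we may assume that $P$ is circulant.
Label the vertices by $\mathbb{Z}/n\mathbb{Z}$.
The vector $v_j=\cos(2\pi j/n)$ is then an eigenvector of $P$ with positive eigenvalue, so $\bv^\top J(\bx)\bv<0$.

Take $x_j=\gamma\min\{\dist(j,0),\dist(j,n/2)\}$.
By Eq.~\eqref{eq:bil}, an edge with $x_j=x_i+\gamma$ contributes $-C(v_i-v_j)^2+S(v_i^2-v_j^2)$ to $\bv^\top J\bv$.
The terms $v_i^2-v_j^2$ telescope to $1$ on each quarter of the ring.
Therefore
\begin{align*}
 0>\bv^\top J\bv=4S-2nC\sin^2(\pi/n),
\end{align*}
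and $\tan\gamma\tan\varphi=S/C<\pi^2/(2n)$.

\end{document}
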